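\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\renewcommand{\qedsymbol}{$\blacksquare$}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\cK}{\mathscr K}
\newcommand{\cL}{\mathscr L}
\newcommand{\cY}{\mathscr Y}
\newcommand{\cH}{\mathscr H}

\title{The Maximum Principle over an Infinite Horizon\\
for Systems with Memory: A Sharp Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By Halkin's theorem, optimal processes of ordinary differential equations over an
infinite horizon satisfy a nontrivial maximum principle, whatever the discount rate.
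We determine the bounds on the memory under which this remains true for delay and
Volterra equations without state constraints. Let the lags have distribution $\nu$.
Near the optimal process, let the present state damp at rate at most $a\ge0$ and the
past state act with gain at most $b>0$. If the equation
$\mu=a+b\int e^{\mu s}\,\nu(ds)$ has a real root, the maximum principle holds for
$C^1$ data under local boundedness assumptions, provided the exponential growth rate
of the cost gradient is below the smallest root. No convexity, stability,
controllability or discounting is needed. If there is no real root, then for every
discount rate there is a scalar, nonautonomous, strictly convex linear-quadratic
problem with these bounds whose unique solution has no multipliers, normal or
abnormal. For a single delay $\delta$ the threshold is $b\delta e^{a\delta}\le 1/e$.
\end{abstract}

\section*{Introduction}

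The infinite horizon entered the calculus of variations in 1928 with Ramsey's theory
of saving \cite{Ramsey}. Its basic necessary condition was given its general form by
Halkin \cite{Halkin} in 1974: an optimal process has nontrivial multipliers
$(\lambda_0,p)$ that satisfy the adjoint equation and the maximum condition. Normality
and the natural transversality conditions can be lost. The two central relations,
however, need no assumption on the behaviour of the system at infinity.

Many of the systems for which a long horizon matters also have a memory. An investment
becomes productive after a construction period, and advertising acts long after it
has been paid for. Such models lead to the problem
\begin{equation}\tag{1}\label{P}
\left.\begin{array}{l}
\displaystyle J(x,u)=\int_0^\infty\!\!\int
 f\big(t,s,x(t),x(t-s),u(t),u(t-s)\big)\,\nu(ds)\,dt\to\inf,\\[3mm]
\displaystyle \dot x(t)=\int
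 \varphi\big(t,s,x(t),x(t-s),u(t),u(t-s)\big)\,\nu(ds),\qquad u(t)\in U,\\[3mm]
x(t)\text{ given for }t\le0,\qquad u(t)\text{ given for }t<0,
\end{array}\right\}
\end{equation}
where $\nu$ is a probability measure on $(0,\infty)$. A point mass gives a delay
equation, and a density gives a Volterra integro-differential equation. Does Halkin's
theorem hold for \eqref{P}?

Halkin's proof fixes the state at a finite time and lets that time grow. With memory,
the state is a segment of the trajectory. Fixing it imposes infinitely many
constraints, and multipliers for such constraints need not exist
\cite{BanksKent,Kurcyusz}. It turns out that the answer depends on the strength of the
memory. Suppose that near the optimal process
\[
\langle\varphi_x\xi,\xi\rangle\ge-a|\xi|^2,\qquad \|\varphi_y\|\le b,
\qquad a\ge0,\quad b>0,
\]
where $y$ denotes the past state. We consider the characteristic equation
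\begin{equation}\tag{2}\label{char}
\mu=a+b\int e^{\mu s}\,\nu(ds).
\end{equation}
If \eqref{char} has a real root, the maximum principle holds under the regularity and
growth assumptions of Section~\ref{S1} (Theorem~\ref{T1}). These admit undiscounted
costs and arbitrarily unstable dynamics. If \eqref{char} has no real root, the
principle fails for a scalar linear-quadratic problem with smooth, bounded,
time-dependent coefficients and any prescribed discount rate (Theorem~\ref{T2}). In
particular, it can fail for arbitrarily weak memory as soon as $\nu$ has no
exponential moment.

Our starting point is the monograph of Tauchnitz \cite{Tauchnitz}. It treats delay and
Volterra equations over finite horizons, and ordinary differential equations over the
infinite horizon when $\varphi_x$ is integrable along the process. All three classes
are reduced to the extremal principle of Ioffe \& Tikhomirov \cite{Ioffe}, which asks
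for a linearized equation of finite codimension. We study what remains of this
property when memory and the infinite horizon occur together.

For finite horizons we refer also to G\"ollmann et al.\ \cite{GKM}, Boccia \& Vinter
\cite{BocciaVinter} and Dmitruk \& Osmolovskii \cite{DO}. For the infinite horizon
without memory see Aseev \& Kryazhimskii \cite{AK} and Khlopin \cite{Khlopin}.
Infinite-horizon principles for stochastic equations with memory are due to Agram et
al.\ \cite{Agram} and Hamaguchi \cite{Hamaguchi}. There a solution of the adjoint
equation is assumed, or is obtained from conditions on the weights and Lipschitz
constants.

Equation \eqref{char} and the constant $1/e$ are classical in the theory of delay
equations. They govern oscillation \cite{GL} and the existence of Ryabov's special
solutions, see Driver \cite{Driver} and Chicone \cite{Chicone}. We use both circles of
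ideas. To our knowledge, what is new is that the same equation decides the existence
of Pontryagin multipliers.

Section~\ref{S1} states the problem. Section~\ref{S2} contains the maximum principle
and Section~\ref{S3} the counterexample. Section~\ref{S4} classifies the resulting
problem classes. The results on differential equations are proved in the appendix.

\section*{Important notation}

We write $|\cdot|$ for the Euclidean norm and for Lebesgue measure, and $\chi_M$ for
the indicator of $M$. Further, $\N=\{1,2,\dots\}$, and $C$ denotes constants that may
change from line to line. Variations of the state and their majorants are defined on
$[0,\infty)$ and extended by zero to $t<0$. We put
\[
\kappa=b\nu,\qquad (\kappa*z)(t)=\int z(t-s)\,\kappa(ds).
\]
The arguments of $\varphi$ and $f$ are called $(t,s,x,y,u,v)$. Their $\nu$-integrals
in \eqref{P} are denoted by $\Phi[x,u](t)$ and $F[x,u](t)$. Along the process
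$(x_*,u_*)$ we abbreviate, for any function $g$ of these arguments,
\[
g[t,s;u,v]=g\big(t,s,x_*(t),x_*(t-s),u,v\big),\qquad
g[t,s]=g[t,s;u_*(t),u_*(t-s)].
\]

\section{The statement of the problem}\label{S1}

In \eqref{P} the state lies in $\R^n$, and $U\subseteq\R^m$ is an arbitrary nonempty
set. The given histories are Borel functions. A \emph{process} $(x,u)$ consists of a
locally absolutely continuous state and a locally bounded Borel control on
$[0,\infty)$ that satisfy the constraints in \eqref{P}, the differential equation
holding almost everywhere. Let $J_T$ be the cost accumulated over $[0,T]$.

We call $(x_*,u_*)$ a \emph{strong local minimum} if there is an $\varepsilon>0$ such
that
\[
\limsup_{T\to\infty}\big(J_T(x,u)-J_T(x_*,u_*)\big)\ge0
\]
for every process with $\|x-x_*\|_\infty<\varepsilon$ and $x(t)-x_*(t)\to0$ as
$t\to\infty$. Global minima with finite cost, overtaking optimal processes and strong
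local minima in the sense of \cite{Tauchnitz} all have this property. So do minima
under an additional condition $\lim_{t\to\infty}h(t,x(t))=0$ with uniformly continuous
$h$.

For some $\gamma>0$ consider the tube of all $(t,s,x,y)$ with
\[
t\ge0,\qquad s\in\operatorname{supp}\nu,\qquad
|x-x_*(t)|<\gamma,\qquad |y-x_*(t-s)|<\gamma .
\]
We make two assumptions, with numbers $a\ge0$, $b>0$ and $\beta\in\R$.
\begin{enumerate}
\item[(A$_1$)] On the tube, $\varphi$ and $f$ are Borel functions, continuous in
$(x,y,u,v)$ and continuously differentiable in $(x,y)$. For every $T>0$ and every
bounded $V\subseteq U$, the functions
\[
\varphi,\quad\varphi_x,\quad\varphi_y,\quad
e^{-\beta t}f,\quad e^{-\beta t}f_x,\quad e^{-\beta t}f_y
\]
are bounded on the part $t-s\le T$ of the tube, for $u\in V\cup\{u_*(t)\}$ and
$v\in V\cup\{u_*(t-s)\}$.
\item[(A$_2$)] On the whole tube, for $(u,v)=(u_*(t),u_*(t-s))$ and all $\xi\in\R^n$,
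\[
\langle\varphi_x\xi,\xi\rangle\ge-a|\xi|^2,\qquad \|\varphi_y\|\le b,\qquad
|f_x|+|f_y|\le Ce^{\beta t}.
\]
\end{enumerate}
If the lags are bounded, (A$_1$) concerns only bounded time intervals. In (A$_2$) the
value $\beta=-\varrho$ corresponds to the discount rate $\varrho$, and $\beta=0$ to an
undiscounted cost. The bound on $\varphi_x$ is one-sided and does not limit
instability.

\begin{remark}
For the point mass at $\delta$, \eqref{P} is the delay problem of
\cite[Section 3.4.1]{Tauchnitz} over an infinite horizon. A Volterra equation
$x(t)=x(0)+\int_0^t\psi(t,r,x(r),u(r))\,dr$ with continuous $\psi$ and $\psi_t$ takes
the form \eqref{P} after differentiation. For a positive probability density $g$, put
\[
\nu(ds)=g(s)\,ds,\qquad
\varphi=\psi(t,t,x,u)+\chi_{\{s\le t\}}\,\psi_t(t,t-s,y,v)/g(s).
\]
The bound on $\varphi_y$ then reads $\|\psi_{tx}(t,t-s,\cdot,\cdot)\|\le b\,g(s)$.
\hfill$\square$
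\end{remark}

\section{The Pontryagin maximum principle}\label{S2}

\subsection{Necessary optimality conditions}

The function $D(\lambda)=a+b\int e^{\lambda s}\nu(ds)-\lambda$ is positive for
$\lambda\le a$. If it is finite at $\lambda$, it is continuous on $(-\infty,\lambda]$.
Hence either $D>0$ everywhere, the value $+\infty$ being allowed, or \eqref{char} has a
smallest real root $\mu$. In the second case $\mu>a\ge0$.

For multipliers $\lambda_0$ and $p(\cdot)$ we use the Pontryagin function
\[
H[t,s;u,v]=\langle p(t),\varphi[t,s;u,v]\rangle-\lambda_0f[t,s;u,v].
\]
A control value $w$ chosen at time $t$ acts at once and again after every lag. Its
total effect is
\[
\cH(t,w)=\int\big(H[t,s;w,u_*(t-s)]+H[t+s,s;u_*(t+s),w]\big)\,\nu(ds).
\]

\begin{theorem}[Pontryagin maximum principle]\label{T1}
Suppose that \eqref{char} has a real root, and let $\mu$ be the smallest one. Let
$(x_*,u_*)$ be a strong local minimum of \eqref{P} that satisfies {\rm(A$_1$)} and
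{\rm(A$_2$)} with $\beta<\mu$. Then there are a number $\lambda_0\ge0$ and a locally
absolutely continuous function $p:[0,\infty)\to\R^n$, with $(\lambda_0,p(0))\ne0$,
that satisfy
\begin{enumerate}
\item[(a)] for almost all $t$ the adjoint equation
\begin{equation}\label{adj}
\dot p(t)=-\int\big(H_x[t,s]+H_y[t+s,s]\big)\,\nu(ds),
\end{equation}
\item[(b)] the growth condition
\begin{equation}\label{growth}
\sup_{t\ge0}e^{-\mu t}|p(t)|<\infty,
\end{equation}
\item[(c)] and for almost all $t$ the maximum condition
\begin{equation}\label{max}
\cH(t,u_*(t))=\max_{w\in U}\cH(t,w).
\end{equation}
\end{enumerate}
Conditions \eqref{adj} and \eqref{growth} determine $p$ uniquely from $\lambda_0$ and
$p(0)$.
\end{theorem}

The integrals converge by (A$_1$), \eqref{growth} and $\int e^{\mu s}\nu(ds)<\infty$.

\begin{remark}
The adjoint equation alone can have an infinite-dimensional space of solutions. For
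instance, every $g\in C_c^\infty(0,\delta)$ extends to a solution of
$\dot p(t)=-p(t+\delta)$ by $p(t+k\delta)=(-1)^kg^{(k)}(t)$. Condition \eqref{growth}
leaves $n$ free parameters, as for an ordinary differential equation.
\hfill$\square$
\end{remark}

\begin{example}
Consider capital accumulation with a construction period $\delta$:
\[
\int_0^\infty e^{-\varrho t}W\big((1-u(t))P(x(t))\big)\,dt\to\sup,\qquad
\dot x(t)=u(t-\delta)P(x(t-\delta))-ax(t),
\]
with $u(t)\in[0,1]$ and bounded history. Let $\varrho\ge0$, and let $W,P$ be $C^1$
functions with $W'$ bounded and $|P'|\le b$. Neither has to be concave. If
$b\delta e^{a\delta}\le1/e$, then $D(a+1/\delta)\le0$, and Theorem~\ref{T1} applies to
every strong local optimum. For $a=0.05$ and $b=0.1$ per year this covers construction
periods of three years.
\hfill$\square$
\end{example}

\subsection{The proof of the necessary optimality conditions}

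We solve the state equation backwards from infinity. For a slightly changed control
this gives a trajectory that returns to $x_*$, but it may miss the initial value at
$t=0$. Thus only $n$ constraints remain.

We may assume $\beta\ge0$, and we fix $\theta$ with $\max\{a,\beta\}<\theta<\mu$. From
Appendix~\ref{AA} we take the space $\cY$ with norm $\|h\|=\int_0^\infty e^{\mu t}|h|\,dt$,
the operators $S,\cK$, the majorants $Z_h$, and the solution operators $\Xi$ and
$\Gamma$ of the nonlinear and the linearized equation.

\medskip\noindent\emph{Step 1: the varied processes.}
Fix $T>0$ and a finite set $V\subseteq U$. Let $u$ take values in $V$ on a Borel set
$M\subseteq[0,T]$ and agree with $u_*$ elsewhere. Put
\[
h_u(\xi)=\Phi[x_*+\xi,u]-\Phi[x_*+\xi,u_*],\qquad m_M=\chi_M+\nu*\chi_M .
\]
Then $\|m_M\|\le C|M|$. The two integrands in $h_u(\xi)$ differ only if $t\in M$ or
$t-s\in M$. Hence (A$_1$) gives
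\begin{equation}\label{hu}
|h_u(\xi)|\le Cm_M,\qquad
|h_u(\xi)-h_u(\xi')|\le Cm_M\|\xi-\xi'\|_\infty .
\end{equation}
The same bounds hold for $F$ in place of $\Phi$, with a factor $e^{\beta t}$.

For small $|M|$, Lemmas~\ref{LA1} and \ref{LA2} show that $h\mapsto h_u(\Xi h)$ maps
the ball $\|h\|\le\varepsilon_0$ into itself and has Lipschitz constant at most $1/2$.
Let $h$ be its fixed point and put $\xi_u=\Xi h$. Then $x_*+\xi_u$ solves the state
equation with control $u$ and the given history for $t<0$, and
\begin{equation}\label{xi}
|h|\le Cm_M,\qquad |\xi_u(t)|\le C|M|e^{-\theta t},\qquad
\|h-h_u(0)\|\le C|M|^2 .
\end{equation}
It is a process of \eqref{P} if $\xi_u(0)=0$. Since $\beta<\theta$, the integral
\[
\Delta J(u)=\int_0^\infty\big(F[x_*+\xi_u,u]-F[x_*,u_*]\big)\,dt
\]
converges absolutely.

If $u'$ is a second such control, then $|h_u(\xi)-h_{u'}(\xi)|\le Cm_{\{u\ne u'\}}$.
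The contraction property and (A$_1$), (A$_2$) therefore give
\begin{equation}\label{cont}
\sup_{t\ge0}e^{\theta t}|\xi_u(t)-\xi_{u'}(t)|+|\Delta J(u)-\Delta J(u')|
\le C\,|\{u\ne u'\}| .
\end{equation}

\medskip\noindent\emph{Step 2: linearization.}
Take a sequence of such controls with $0<|M_j|\to0$. Denote the fixed points by $h_j$,
and put $\xi_j=\Xi h_j$ and $z_j=|\xi_j-\Gamma h_j|/|M_j|$. We claim that
\begin{equation}\label{zj}
z_j(t)\to0\qquad\text{for every }t\ge0 .
\end{equation}
The kernel $e^{a(r-t)}\chi_{\{r\ge t\}}$ of $S$ is nondecreasing in $r$. Since
$M_j\subseteq[0,T]$, it follows that $Sm_{M_j}\le|M_j|\,Sm_{[T,T+1]}$. Hence
$z_j\le Z_g$ for the fixed function $g=Cm_{[T,T+1]}\in\cY$.

The difference $\xi_j-\Gamma h_j$ solves the linearized equation \eqref{lin} with
inhomogeneity
\[
\rho_j=\Phi[x_*+\xi_j,u_*]-\Phi[x_*,u_*]-\cL\xi_j .
\]
By (A$_1$) and \eqref{xi}, the functions $\rho_j/|M_j|$ are uniformly bounded on
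bounded intervals and tend to zero pointwise. For $t\le T'$, (A$_2$) gives
\[
z_j(t)\le e^{a(T'-t)}Z_g(T')
+\int_t^{T'}e^{a(r-t)}\Big(\kappa*z_j+\frac{|\rho_j|}{|M_j|}\Big)(r)\,dr .
\]
Let $j\to\infty$, using Fatou's lemma, and then $T'\to\infty$. The function
$z=\limsup_jz_j$ satisfies $z\le\cK z$ and $z\le Z_g$. Lemma~\ref{LA1} yields $z=0$,
which proves \eqref{zj}.

Dominated convergence, with majorant $Ce^{(\beta-\theta)t}$, and
\eqref{hu}--\eqref{xi} now give, as $|M|\to0$,
\begin{align*}
\xi_u(0)&=(\Gamma h_u(0))(0)+o(|M|),\\
\Delta J(u)&=J'(\Gamma h_u(0))+\int_0^\infty\big(F[x_*,u]-F[x_*,u_*]\big)\,dt+o(|M|).
\end{align*}
For $\lambda=(\lambda_0,l)\in\R\times\R^n$ let $p$ be the function of
Lemma~\ref{LA3}, and form $H$ and $\cH$ with it. By \eqref{dual},
\begin{equation}\label{exp}
\lambda_0\Delta J(u)+\langle l,\xi_u(0)\rangle
=\int_0^\infty\!\!\int\big(H[t,s]-H[t,s;u(t),u(t-s)]\big)\,\nu(ds)\,dt+o(|M|).
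\end{equation}
Since $p$ is linear in $\lambda$, the relation
\[
\langle\lambda,d(t,w)\rangle=\cH(t,u_*(t))-\cH(t,w)
\]
defines a vector $d(t,w)\in\R^{1+n}$. It is measurable and locally bounded in $t$, and
continuous in $w\in U$.

By Fubini's theorem, the double integral in \eqref{exp} equals
$\int_M\langle\lambda,d(t,u(t))\rangle\,dt$, apart from the contribution of the pairs
$(t,s)$ with both $t\in M$ and $t-s\in M$. Thus
\begin{equation}\label{exp2}
\big(\Delta J(u),\xi_u(0)\big)
=\int_Md(t,u(t))\,dt+O\Big(\int_M\nu(t-M)\,dt\Big)+o(|M|).
\end{equation}

\medskip\noindent\emph{Step 3: needle variations and separation.}
This step is the classical argument \cite{Pontryagin}. Let $U_0$ be a countable dense
subset of $U$. Let $\Lambda$ be the set of all $t>0$ that are Lebesgue points of every
$d(\cdot,w)$, $w\in U_0$. Consider the convex cone generated by $d_0=(1,0)$ and the
vectors $d(t,w)$ with $t\in\Lambda$, $w\in U_0$.

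If this cone is not $\R^{1+n}$, some $\lambda\ne0$ is nonnegative on it. Then
$\lambda_0\ge0$, and \eqref{max} holds on $\Lambda$ by continuity in $w$. The remaining
assertions follow from Lemma~\ref{LA3}.

Suppose instead that the cone is $\R^{1+n}$. Then $d_0$ and finitely many vectors
$d_i=d(\tau_i,w_i)$, $1\le i\le k$, generate $\R^{1+n}$ as a cone. This property
survives small changes of the $d_i$. Since $\tau_i$ is a Lebesgue point, the times
$t\in\Lambda$ with $d(t,w_i)$ close to $d_i$ form a set of positive measure. We may
therefore assume that the $\tau_i$ are distinct and that no difference $\tau_i-\tau_j$
is an atom of $\nu$.

For small $\alpha=(\alpha_0,\dots,\alpha_k)\ge0$ let $u_\alpha=w_i$ on
$[\tau_i,\tau_i+\alpha_i)$, $i\ge1$, and $u_\alpha=u_*$ elsewhere. For the union $M$ of
these intervals, $\sup_{t\in M}\nu(t-M)\to0$ as $\alpha\to0$. By \eqref{cont} and
\eqref{exp2}, the map
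\[
\Theta(\alpha)=\big(\Delta J(u_\alpha)+\alpha_0,\ \xi_{u_\alpha}(0)\big)
=\sum_{i=0}^k\alpha_id_i+o(|\alpha|)
\]
is continuous.

Write each signed coordinate vector of $\R^{1+n}$ as a nonnegative combination of the
$d_i$. This yields a continuous map $\zeta\mapsto\alpha(\zeta)\ge0$ with
$\sum_i\alpha_i(\zeta)d_i=\zeta$ and $|\alpha(\zeta)|\le C|\zeta|$. For small
$\varepsilon>0$ the map $\zeta\mapsto\zeta-\Theta(\alpha(\zeta))-\varepsilon d_0$ sends
the ball $|\zeta|\le2\varepsilon$ into itself. Brouwer's theorem gives an
$\alpha=O(\varepsilon)$ with
\[
\xi_{u_\alpha}(0)=0,\qquad \Delta J(u_\alpha)\le-\varepsilon .
\]
In view of \eqref{xi}, this contradicts strong local minimality.
\hfill$\blacksquare$

\section{The failure of the maximum principle beyond the threshold}\label{S3}

\subsection{A linear-quadratic problem without multipliers}

We consider the scalar problem
\begin{equation}\label{LQ}
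\left.\begin{array}{l}
\displaystyle J(x,u)=\int_0^\infty e^{-\varrho t}
 \big(x^2+u^2+r(t)x+q(t)u\big)\,dt\to\inf,\\[3mm]
\displaystyle\dot x(t)=A(t)x(t)+\int B(t,s)x(t-s)\,\nu(ds)+c(t)u(t),\\[3mm]
x(t)=0\text{ for }t\le0,\qquad u(t)\in[-1,1].
\end{array}\right\}
\end{equation}

\begin{theorem}\label{T2}
Let $a\ge0$, $b>0$ and $\nu$ be such that \eqref{char} has no real root, and let
$0<\varrho<\bar a$. Then there are $C^\infty$ functions $A,B,c,q,r$, bounded together
with each of their derivatives, with $-a\le A\le\bar a$ and $|B|\le b$, such that:
\begin{enumerate}
\item[(a)] every process of \eqref{LQ} satisfies $|x(t)|\le e^{-t}$;
\item[(b)] $(x_*,u_*)=(0,0)$ is the unique global minimum;
\item[(c)] if $\lambda_0\ge0$ and a locally integrable $p$ satisfy the maximum
condition \eqref{max} for this process, then $\lambda_0=0$ and $p=0$ almost
everywhere.
\end{enumerate}
\end{theorem}

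\subsection{The construction of the problem}

The memory will store signals received on smaller and smaller time intervals. In round
$j$ the system erases its present value, recalls the $j$-th signal and amplifies it.
The shadow price then becomes large on the $j$-th interval. The absence of a real root
is used only for the erasure.

Let $\alpha(t)=\int_0^tA$. We construct $A$, a kernel $N$ that vanishes for $t\le0$,
and a gain $\sigma\ge0$, and we put
\begin{equation}\label{subst}
B(t,s)=N(t-s,s)\,e^{\alpha(t)-\alpha(t-s)},\qquad c=e^\alpha\sigma .
\end{equation}
Then $z=e^{-\alpha}x$ satisfies
\begin{equation}\label{z}
\dot z(t)=\int N(t-s,s)z(t-s)\,\nu(ds)+\sigma(t)u(t).
\end{equation}
The associated adjoint equation is
\begin{equation}\label{Q}
\dot Q(t)+\int N(t,s)Q(t+s)\,\nu(ds)=R(t).
\end{equation}
If $Q$ solves \eqref{Q} and vanishes for large $t$, integration of $\frac d{dt}(Qz)$
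gives
\begin{equation}\label{green}
\int_0^\infty Rz\,dt+\int_0^\infty Q\sigma u\,dt=0 .
\end{equation}
In the same way $z(\tau)=\int_0^\tau G_\tau\sigma u\,dt$. Here $G_\tau$ solves
\eqref{Q} with $R=0$ on $[0,\tau]$, with $G_\tau(\tau)=1$ and $G_\tau=0$ on
$(\tau,\infty)$. On a bounded interval these are backward Volterra problems. They are
uniquely solvable, and by Gronwall's inequality their solutions depend continuously on
$N$.

Fix $s_0>0$ in the support of $\nu$, and take $\eta,L,E,Y$ and the ramp function
$\vartheta$ from Appendix~\ref{AB}. Put $I_j=(\eta/(j+1),\eta/j)$. The intervals
$I_j+ks_0$, $k\in\N$, are called the \emph{cells} of round $j$. Let $t_1=2s_0$, and
$A=-a$ for $t\le t_1$. Steps 1--3 are carried out for $j=1,2,\dots$ in turn, starting
from the known time $t_j\in s_0\N$.

\medskip\noindent\emph{Step 1: storage.}
Let $\tilde Y=Y(\cdot-t_j)$, $k_j=(t_j+L)/s_0$ and $w_{k_j}=0$. For $k=k_j-1,\dots,1$
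we construct a function $w_k\in C_c^\infty(I_j+ks_0)$ and a smooth kernel $K_{jk}$ with
compact support in
\[
\{(t,s):\ t\in I_j+ks_0,\ t+s\in I_j+(k+1)s_0\},
\]
such that $\tilde Y+w_k$ does not vanish identically on $I_j+ks_0$ and
\begin{equation}\label{cell}
\dot w_k(t)+\int K_{jk}(t,s)\,(\tilde Y+w_{k+1})(t+s)\,\nu(ds)=0 .
\end{equation}
The function $\psi=\tilde Y+w_{k+1}$ is nonzero at some point $t'+s_0$ with
$t'\in I_j+ks_0$. For $k=k_j-1$ this holds because $\tilde Y=1$ there.

Choose smooth bumps $w,\phi\ge0$ with $w(t')>0$ and $\phi(s_0)>0$. Take them so narrow
that $\operatorname{supp}w\times\operatorname{supp}\phi$ lies in the set above and
$\psi(t+s)$ has a fixed strict sign on it. Put
\[
w_k=\varepsilon w,\qquad
K_{jk}(t,s)=-\frac{\varepsilon\,\dot w(t)\,\phi(s)}
{\int\phi(s')\psi(t+s')\,\nu(ds')},
\]
with $K_{jk}=0$ for $t\notin\operatorname{supp}w$. The denominator is smooth, and it is
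nonzero on $\operatorname{supp}w$ because $s_0\in\operatorname{supp}\nu$. All
requirements hold for every sufficiently small $\varepsilon>0$.

Let $W_j=\sum_kw_k$ and $K_j=\sum_kK_{jk}$. We choose the numbers $\varepsilon$ so small
that
\begin{equation}\label{small}
\|K_j\|_{C^j}\le2^{-j}\min\{\delta_0,\dots,\delta_{j-1}\}.
\end{equation}
Here $\delta_0=be^{-2\bar as_0}$, and the other $\delta_i$ come from Step 3 of the
earlier rounds. On $I_j+s_0$ we have $\tilde Y=0$, so $W_j\not\equiv0$ there. Define
$\omega_j>0$ by
\begin{equation}\label{omega}
\omega_j\int_{I_j+s_0}|W_j|\,dt=1 .
\end{equation}

\medskip\noindent\emph{Step 2: amplification.}
For $t_{j+1}\in s_0\N$ with $t_{j+1}\ge t_j+L+s_0+2$ put
\begin{gather*}
A(t)=-a+(\bar a+a)\,\vartheta(t-t_j-L)\,\vartheta(t_{j+1}-t)
\quad\text{on }[t_j,t_{j+1}],\\
Y_j(t)=Y(t-t_j)\,\vartheta(t_{j+1}-t),\qquad R_j(t)=-\dot\vartheta(t_{j+1}-t).
\end{gather*}
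Since $\bar a>\varrho$, we can choose $t_{j+1}$ so large that
\begin{equation}\label{amp}
\omega_je^{\varrho t-\alpha(t)}\le1\qquad\text{on }[t_{j+1}-1,t_{j+1}].
\end{equation}

\medskip\noindent\emph{Step 3: the influence of later rounds.}
The final kernel, and the part of it known at this point, are
\[
N(t,s)=\sum_{i\ge1}K_i(t,s)-\sum_{i\ge1}E(t-t_i,s),\qquad
N^j(t,s)=\sum_{i\le j}K_i(t,s)-\sum_{i\le j+1}E(t-t_i,s).
\]
The function $Y_j+W_j$ solves \eqref{Q} with kernel $N^j$ and right side $R_j$. This
follows from \eqref{cell}, \eqref{Y} and three facts about the times $t+s$ at which the
kernels evaluate it.
\begin{itemize}
\item No translate of $E$ evaluates inside a cell.
\item For $i\ne j$, the kernel $E(\cdot-t_i,\cdot)$ evaluates in $(t_i,t_i+L)$, where
$Y_j=0$.
\item For $i<j$, the kernel $K_i$ evaluates in cells of round $i$ before $t_j$, where
$Y_j=W_j=0$.
\end{itemize}
Let
\[
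\Omega_j=\operatorname{supp}W_j\cup[t_j,\infty),\qquad
T_j=t_j+L+s_0,\qquad \varepsilon_j=\tfrac12e^{-(\bar a+1)T_{j+1}} .
\]
For $\tau\in[T_j,T_{j+1}]$ let $G^j_\tau$ be the function $G_\tau$ formed with $N^j$.
It is constant on $[t_j+L,T_j]$, since $N^j(t,\cdot)=0$ there. For $t<t_j+L$ the kernel
$N^j$ evaluates only before $T_j$. By uniqueness, $G^j_\tau$ is therefore a multiple of
$Y_j+W_j$ on $[0,T_j]$. Hence $|G^j_\tau|\le C_j\chi_{\Omega_j}$, with $C_j$
independent of $\tau$.

Let $Q_j$ be the solution of \eqref{Q}, with the final kernel $N$ and right side $R_j$,
that vanishes for $t\ge t_{j+1}$. For $t\le T_{j+1}$ the kernels $N$ and $N^j$ differ
only by $\sum_{i>j}K_i$. By \eqref{small} this sum has $C^j$ norm at most $\delta_j$.
Gronwall's inequality and differentiation of \eqref{Q} allow us to fix $\delta_j>0$ so
small that, whatever the later choices,
\begin{equation}\label{close}
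\omega_j\|Q_j-Y_j-W_j\|_{C^j[0,\infty)}\le2^{-j},\qquad
|G_\tau|\le C_j\chi_{\Omega_j}+\varepsilon_j\quad\text{for }\tau\in[T_j,T_{j+1}].
\end{equation}
This completes round $j$.

\medskip\noindent\emph{Step 4: the coefficients.}
The functions $A$ and $N$ are smooth with bounded derivatives, and $s$ is bounded on
the support of $N$. So $B$ in \eqref{subst} is smooth with bounded derivatives.

The summands of $N$ have disjoint supports. For a translate of $E$ both times lie in an
interval $[t_j,t_j+L]$, where $A=-a$. Thus $E\le be^{as}$ gives $|B|\le b$. For $K_j$
we have $s<2s_0$, and $|B|\le b$ follows from \eqref{small}.

Put
\[
r=e^{\varrho t-\alpha}\sum_j\omega_jR_j,\qquad
Q=\sum_j\omega_jQ_j=\sum_j\omega_j(Y_j+W_j)+\sum_j\omega_j(Q_j-Y_j-W_j).
\]
By \eqref{amp}, $r$ and its derivatives are bounded. A compact subset of
$[0,\infty)\setminus s_0\N$ meets only finitely many $\Omega_j$. So the first series on
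the right is locally finite off $s_0\N$. By \eqref{close}, the second is smooth and
bounded by $1$. Hence $Q$ is smooth off $s_0\N$, and \eqref{omega} gives
\begin{equation}\label{wild}
\int_{s_0}^{s_0+\eta}|Q|\,dt=\infty .
\end{equation}

Choose smooth functions $\sigma_i\ge0$ with compact supports disjoint from $s_0\N$,
whose positivity sets cover $[0,\infty)\setminus s_0\N$. Multiply each by a positive
constant so small that $\sigma_i$, $e^\alpha\sigma_i$ and $e^{\varrho t}Q\sigma_i$ have
$C^i$ norm at most $2^{-i}$, and that
\[
C_j\int_{\Omega_j}\sigma_i\le2^{-i}\varepsilon_j,\qquad
\omega_j\int|Y_j+W_j|\sigma_i\le2^{-i-j}\qquad\text{for all }j .
\]
For each $i$ only finitely many of these conditions are nontrivial.

Let $\sigma=\sum_i\sigma_i$ and $q=\sum_ie^{\varrho t}Q\sigma_i$. Then $c=e^\alpha\sigma$
and $q$ are smooth with bounded derivatives, and $\sigma>0$ off $s_0\N$. After
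decreasing the constants we also have $\int\sigma\le1$, and $|x(t)|\le e^{-t}$ on
$[0,T_1]$ for all controls.

\medskip\noindent\emph{Step 5: conclusion.}
For $\tau\in[T_j,T_{j+1}]$, \eqref{close} gives
$|x(\tau)|\le e^{\bar a\tau}\cdot2\varepsilon_j\le e^{-\tau}$. This proves (a).

Apply \eqref{green} to $(Q_j,R_j)$, multiply by $\omega_j$ and sum over $j$. We may
interchange sum and integral, because
\[
\sum_j\omega_j\int|R_jz|=\int e^{-\varrho t}|rx|<\infty,\qquad
\sum_j\omega_j\int|Q_j|\sigma\le2 .
\]
We obtain $\int_0^\infty e^{-\varrho t}(rx+qu)\,dt=0$ for every process. Thus
\[
J(x,u)=\int_0^\infty e^{-\varrho t}(x^2+u^2)\,dt,
\]
which proves (b).

The value $u_*=0$ is interior to $[-1,1]$. So \eqref{max} implies
$pc=\lambda_0e^{-\varrho t}q$, that is,
\[
p=\lambda_0e^{-\alpha}Q\qquad\text{almost everywhere.}
\]
If $p$ is locally integrable, \eqref{wild} forces $\lambda_0=0$, and then $p=0$. This
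proves (c).
\hfill$\blacksquare$

\section{The classification of the problem classes}\label{S4}

Problem \eqref{LQ} satisfies (A$_1$) and (A$_2$) with $\beta=-\varrho$. The two theorems
therefore combine as follows.

\begin{corollary}\label{C}
Let $a\ge0$, $b>0$, $\beta\le0$ and $\nu$ be given. The following are equivalent.
\begin{enumerate}
\item[(i)] Every strong local minimum of every problem \eqref{P} that satisfies
{\rm(A$_1$)} and {\rm(A$_2$)} with these data has multipliers $(\lambda_0,p)\ne0$, with
$\lambda_0\ge0$ and $p$ locally absolutely continuous, that satisfy \eqref{adj} and
\eqref{max}.
\item[(ii)] Equation \eqref{char} has a real root.
\end{enumerate}
\end{corollary}

\begin{example}
Condition (ii) takes the following forms.
\begin{enumerate}
\item[(A)] For a single delay $\delta$ it is $b\delta e^{a\delta}\le1/e$.
\item[(B)] For $\nu(ds)=\lambda e^{-\lambda s}ds$ it is
$\lambda-a\ge2\sqrt{b\lambda}$.
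\item[(C)] If $\nu$ has no exponential moment, as for a power-law memory, it fails for
every $b>0$.\hfill$\square$
\end{enumerate}
\end{example}

Corollary~\ref{C} concerns classes of problems defined by bounds. An individual problem
beyond the threshold may well have multipliers. The counterexample uses time-dependent
coefficients and an instability rate above the discount rate. We do not decide whether
an autonomous counterexample exists. Finally, Theorem~\ref{T1} asserts neither
$\lambda_0>0$ nor $p(t)\to0$. Both can fail already without memory \cite{Halkin}.

\appendix

\section{Solutions that return to the optimal trajectory}\label{AA}

We work under the assumptions of Theorem~\ref{T1}, with $\max\{a,\beta\}<\theta<\mu$.
The construction is of Lyapunov--Perron type. The adjoint functions it produces are
special solutions in the sense of Ryabov \cite{Driver}. We use a majorant series, which
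also covers a double root of \eqref{char}.

Put $\kappa_\mu(ds)=e^{\mu s}\kappa(ds)$ and $k(r)=\kappa_\mu((r,\infty))$. By
\eqref{char}, $\kappa_\mu$ has mass $\mu-a$. Since $D>0$ to the left of $\mu$, the left
derivative of $D$ at $\mu$ is at most zero. This means that
\begin{equation}\label{k}
\int_0^\infty k(r)\,dr=\int s\,\kappa_\mu(ds)\le1 .
\end{equation}
Let $\cY$ be the space of scalar or vector functions with
$\|h\|=\int_0^\infty e^{\mu t}|h(t)|\,dt<\infty$. For nonnegative functions define
\[
(Sh)(t)=\int_t^\infty e^{a(r-t)}h(r)\,dr,\qquad \cK z=S(\kappa*z),\qquad
Z_h=\sum_{j\ge0}\cK^jSh .
\]
We call a Borel function $\xi$ \emph{fast} if $|\xi|\le Z_g$ for some $0\le g\in\cY$.
The fast functions form a vector space. It contains all bounded Borel functions with
compact support.

\begin{lemma}\label{LA1}
There is a constant $C_0$ such that $Z_h(t)\le C_0\|h\|e^{-\theta t}$ for all
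$0\le h\in\cY$. If $z\ge0$ is fast and $z\le\cK z+Sh$, then $z\le Z_h$. The same
conclusion holds if $z\ge0$ is fast, locally absolutely continuous and satisfies
\begin{equation}\label{ineq}
\dot z\ge-az-\kappa*z-h\qquad\text{almost everywhere.}
\end{equation}
\end{lemma}

\begin{proof}
We have $\|Sh\|\le\|h\|/(\mu-a)$, $\|\kappa*z\|=(\mu-a)\|z\|$ and
$e^{\mu t}Sh(t)\le\int_t^\infty e^{\mu r}h\,dr$. Let $z$ be a partial sum of $Z_h$. Then
$z=S(\kappa*z'+h)$, where $z'\le z$ is the preceding partial sum. So $z$ satisfies
\eqref{ineq}.

The function $w=e^{\mu t}z$ is bounded and integrable, tends to zero, and satisfies
\[
\dot w\ge(\mu-a)w-\kappa_\mu*w-e^{\mu t}h .
\]
Integration over $[t,\infty)$ gives
\[
w(t)\le\|h\|+\int\!\!\int_{t-s}^tw(r)\,dr\,\kappa_\mu(ds)
=\|h\|+\int_0^\infty k(r)w(t-r)\,dr .
\]
By \eqref{k}, the number $q_0=\int_0^\infty e^{-(\mu-\theta)r}k(r)\,dr$ is less than
$1$. Multiply by $e^{-(\mu-\theta)t}$ and take the supremum. This gives
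$\sup_te^{\theta t}z(t)\le\|h\|/(1-q_0)$, and the first assertion follows.

If $z\le Z_g$ and $z\le\cK z+Sh$, iteration gives $z\le Z_h+\cK^jZ_g$. The last term is
the tail of a convergent series, so it tends to zero.

Finally, a fast function satisfies $e^{at}z(t)\to0$. Hence \eqref{ineq} integrates to
$z\le\cK z+Sh$.
\end{proof}

Let $(\cL\xi)(t)=\int\big(\varphi_x[t,s]\xi(t)+\varphi_y[t,s]\xi(t-s)\big)\nu(ds)$. On
$[0,\infty)$ we consider the equations
\begin{align}
\dot\xi&=\Phi[x_*+\xi,u_*]-\Phi[x_*,u_*]+h,\label{nonlin}\\
\dot\xi&=\cL\xi+h.\label{lin}
\end{align}
Here $\xi=0$ for $t<0$, but $\xi(0)$ is not prescribed. Fix $\varepsilon_0>0$ with
$C_0\varepsilon_0<\gamma$.

\begin{lemma}\label{LA2}
For $\|h\|\le\varepsilon_0$, equation \eqref{nonlin} has a solution $\Xi h$, and
\[
|\Xi h|\le Z_{|h|},\qquad |\Xi h-\Xi h'|\le Z_{|h-h'|}.
\]
For every $h\in\cY$, equation \eqref{lin} has exactly one fast solution $\Gamma h$. It
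is linear in $h$ and satisfies $|\Gamma h|\le Z_{|h|}$.
\end{lemma}

\begin{proof}
Let $Z=Z_{|h|}$, so that $Z=\cK Z+S|h|$ and $\sup Z<\gamma$. Given a Borel function
$\zeta$ with $|\zeta|\le Z$, replace the past values $\xi(t-s)$ in \eqref{nonlin} by
$\zeta(t-s)$. By (A$_1$) this is an ordinary differential equation of Carath\'eodory
type, locally Lipschitz in $\xi$.

Let $\xi_T$ be its backward solution with $\xi_T(T)=0$. By (A$_2$),
\[
\tfrac d{dt}|\xi_T|\ge-a|\xi_T|-\kappa*|\zeta|-|h| .
\]
Thus $|\xi_T|\le\cK|\zeta|+S|h|\le Z$, and $\xi_T$ exists on $[0,T]$. For $T'>T\ge t$,
(A$_2$) also gives $|\xi_{T'}(t)-\xi_T(t)|\le e^{a(T-t)}Z(T)$. Hence $\xi_T$ converges
locally uniformly to a solution $\Pi\zeta$ on $[0,\infty)$.

The same estimates give
\[
|\Pi\zeta|\le Z,\qquad |\Pi0|\le S|h|,\qquad
|\Pi\zeta-\Pi\zeta'|\le\cK|\zeta-\zeta'| .
\]
Therefore $|\Pi^{j+1}0-\Pi^j0|\le\cK^jS|h|$, and the iterates converge pointwise. By
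dominated convergence in the integrated equation, their limit $\Xi h$ solves
\eqref{nonlin}.

By (A$_2$), the function $z=|\Xi h-\Xi h'|$ satisfies \eqref{ineq} with $|h-h'|$ in
place of $h$. Lemma~\ref{LA1} gives the second estimate. The argument applies to
\eqref{lin} without any restriction on $\|h\|$, and Lemma~\ref{LA1} gives uniqueness
among fast solutions.
\end{proof}

For fast $\xi$ let
\[
J'(\xi)=\int_0^\infty\!\!\int\big(\langle f_x[t,s],\xi(t)\rangle
+\langle f_y[t,s],\xi(t-s)\rangle\big)\,\nu(ds)\,dt .
\]

\begin{lemma}\label{LA3}
For every $(\lambda_0,l)\in\R\times\R^n$ there is exactly one locally absolutely
continuous $p$ with $p(0)=l$ that satisfies \eqref{adj} and \eqref{growth}. For all
$h\in\cY$,
\begin{equation}\label{dual}
\lambda_0J'(\Gamma h)+\langle l,(\Gamma h)(0)\rangle
=-\int_0^\infty\langle p,h\rangle\,dt .
\end{equation}
\end{lemma}

\begin{proof}
Since $\beta<\theta$, the left side of \eqref{dual} is a bounded linear functional on
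$\cY$. So \eqref{dual} defines a function $p$ with $e^{-\mu t}p\in L_\infty$.

Let $\xi$ be smooth on $[0,\infty)$ with compact support. Then $h=\dot\xi-\cL\xi$ lies
in $\cY$, and $\Gamma h=\xi$. By Fubini's theorem, \eqref{dual} becomes
\[
\langle l,\xi(0)\rangle+\int_0^\infty\langle p,\dot\xi\rangle\,dt
=\int_0^\infty\Big\langle\int\big(H_x[t,s]+H_y[t+s,s]\big)\nu(ds),\ \xi(t)\Big\rangle dt .
\]
Hence $p$ has a locally absolutely continuous representative with $p(0)=l$, and it
satisfies \eqref{adj}.

For uniqueness let $\lambda_0=0$ and $p(0)=0$. The function $v=e^{-\mu t}|p|$ is
bounded. By (A$_2$) and \eqref{char},
\[
\dot v(t)\le\int\big(v(t+s)-v(t)\big)\,\kappa_\mu(ds).
\]
Integration from $0$ and \eqref{k} give
\[
v(t)\le\int_0^\infty k(r)\big(v(t+r)-v(r)\big)\,dr
\le\sup v-\int_0^\infty k(r)v(r)\,dr .
\]
Taking the supremum over $t$ shows that $\int kv=0$. Since $k>0$ on some interval
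$[0,r_0]$, we get $v=0$ there. Repeating the argument from $r_0,2r_0,\dots$ gives
$v=0$.
\end{proof}

\section{Oscillation and erasure}\label{AB}

Let $\vartheta$ be a smooth nondecreasing function with $\vartheta=0$ on
$(-\infty,0]$, $\vartheta>0$ on $(0,\infty)$ and $\vartheta=1$ on $[1,\infty)$.

\begin{lemma}\label{LB}
Suppose that \eqref{char} has no real root, and let $s_0>0$. Then there are
$\eta\in(0,s_0/4)$, $L\in s_0\N$, a smooth kernel $E$ and a smooth function
$Y:\R\to\R$ with these properties:
\begin{enumerate}
\item[(a)] $E$ has compact support in $\{t>0,\ s>0,\ t+s<L\}$, and
$0\le E(t,s)\le be^{as}$;
\item[(b)] $E(t,s)=0$ whenever $t+s$ is within $\eta$ of an integer multiple of $s_0$;
\item[(c)] $Y=0$ on $(-\infty,0]$, $Y=1$ on $[L,\infty)$, and
\begin{equation}\label{Y}
\dot Y(t)=\int E(t,s)Y(t+s)\,\nu(ds).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Since $D>0$, we have $\int be^{as}e^{\lambda s}\nu(ds)>\lambda$ for all real $\lambda$.
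Take nonnegative functions $e_i\in C_c^\infty(0,\infty)$ that increase to $be^{as}$,
with $\int e_1\,d\nu>0$. The open sets
$\{\lambda:\int e_i(s)e^{\lambda s}\nu(ds)>\lambda\}$ increase and cover $\R$. The first
of them has compact complement. So one of the $e_i$, say $g$, satisfies
\begin{equation}\label{noroot}
\int g(s)e^{\lambda s}\,\nu(ds)>\lambda\qquad\text{for all }\lambda\in\R .
\end{equation}
Let $\operatorname{supp}g\subseteq[2s_1,s_2]$ with $s_1>0$, and let $y$ solve
\[
\dot y(t)=-\vartheta(t)\int g(s)y(t-s)\,\nu(ds),\qquad y=1\text{ on }(-\infty,0].
\]

We show by the classical oscillation argument \cite{GL} that $y$ takes a negative
value. At a first zero the derivative would be negative, so it suffices to exclude
$y>0$. In that case $y$ is nonincreasing, and $\rho=-\dot y/y\ge0$. Integration over
$[t,t+s_1]$ gives
\[
y(t)\ge s_1\,y(t-s_1)\int g\,d\nu\qquad(t\ge1).
\]
Thus $\int_{t-s_1}^t\rho$ is bounded, and $\lambda=\liminf_{t\to\infty}\rho(t)$ is
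finite. For $t\ge1$,
\[
\rho(t)=\int g(s)\exp\Big(\int_{t-s}^t\rho\Big)\,\nu(ds).
\]
Fatou's lemma gives $\lambda\ge\int g(s)e^{\lambda s}\nu(ds)$, contrary to
\eqref{noroot}. Hence $y(\tau)<0$ for some $\tau>0$.

Choose $L\in s_0\N$ with $L>\tau+1+s_2$, and reverse time by setting
\[
E_0(t,s)=\chi_{\{t\ge1\}}\,\vartheta(\tau+1-t)\,g(s).
\]
The backward solution of \eqref{Y} with kernel $E_0$ and $Y=1$ on $[L,\infty)$ has
$Y(0)=y(\tau)<0$. By Gronwall's inequality, $Y(0)$ depends continuously on kernels
$0\le E\le E_0$ in the norm of $L_1(dt\otimes\nu)$.

Multiply $E_0$ by two smooth cutoffs with values in $[0,1]$. The first removes the jump
at $t=1$. The second is a function of $t+s$ that enforces (b). For small $\eta$ they
can be chosen to change $E_0$ arbitrarily little in $L_1(dt\otimes\nu)$. We obtain a
smooth kernel $E_1$ with (a), (b) and $Y(0)<0$.

The zero kernel gives $Y(0)=1$. By the intermediate value theorem, some multiple
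$E=\epsilon E_1$ with $0<\epsilon<1$ gives $Y(0)=0$. Since $E=0$ for $t\le0$, this
proves (c). Smoothness of $Y$ follows by differentiating \eqref{Y}.
\end{proof}

\end{document}
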